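# Small Neighborhoods with Improving Paths to the Optimum from Most Starts

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighborhood search reaches the optimum of a linear cost from every starting solution only if the neighborhoods contain all edges of the underlying polytope. We ask how large they must be when the best fraction $\varepsilon$ of the starting solutions is given up. The main result is that every finite problem in $R^n$ has fixed neighborhoods of size at most $C(n/\varepsilon)\log(1/\varepsilon)$ in which, for every linear cost without ties, a short improving path leads to the optimum from each remaining start. This size is independent of the number of solutions. For $n\ge6$ and small $\varepsilon$ it is best possible in the worst case, up to the constant $C$. The path must be chosen with care: for quadratic 0-1 optimization with any neighborhoods of polynomial size, the first-improvement and best-improvement rules have exponentially small probability of success on some instance.

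## I. Introduction

Savage, Weiner and Krone [14] determined when neighborhood search, with neighborhoods fixed before the cost is known, optimizes every linear cost from every start. Each solution must have among its neighbors all solutions adjacent to it on the convex hull. For the traveling salesman problem on $\nu$ cities this requires at least $\lfloor(\nu-2)/2\rfloor!$ neighbors [16]. Papadimitriou and Steiglitz [11] added a computational obstacle, and constructed instances on which the usual neighborhoods have very many poor local optima [12].

The argument that forces each of these neighbors is the same. One chooses a cost for which the present solution is *second best*, so that only one improvement exists. But a search begun at random is very unlikely to begin there, and a search begun elsewhere need not pass there. This suggests the question of this work. *How large must the neighborhoods be if, for every cost, the optimum is to be reachable from all starts except the very good ones?*

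We show that for costs without ties the answer is governed by the dimension of the polytope, whatever its degree or its number of vertices. For the traveling salesman problem, a number of neighbors of order $\nu^2$ is necessary and sufficient to give the worst 99 percent of the tours an improving path to the optimal tour, for every distance matrix without ties. This is the order of size of the 2-exchange neighborhood.

Several earlier results are related.

a) Savage [13] gave a method for estimating the probability that a local optimum is global. Our upper bounds hold for all costs without ties simultaneously.

b) The $\varepsilon$-net theorem of Haussler and Welzl [6,7] gives a set of order $(n/\varepsilon)\log(1/\varepsilon)$ solutions which, for every cost, contains one of the best fraction $\varepsilon$. Used as a neighborhood, it carries the search into that fraction and promises nothing further. We show that neighborhoods of the same order of size contain a path to the optimum itself.

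c) Diwan, Gou, Musco, Musco and Suel [3] study graphs on $m$ points in which greedy search reaches any target point from every start. They show that degree about $\sqrt m$ is sufficient, and nearly necessary already in dimension of order $\log m$.

d) Buchin, Har-Peled and Oláh [1] construct graphs on a line in which monotone paths survive the deletion of vertices. Their paths ascend and descend a tree of blocks joined by expanders, keeping most of each block within reach, and we borrow this device. In their setting the order of the points is known, and the average degree is logarithmic in $m$. Here one graph must serve the orders of all linear costs, with degree independent of $m$.

We know of no earlier general bound for our question better than the degree of the polytope.

## II. The Problems Considered and $\varepsilon$-Convergence

We use the terminology of [14]. A *discrete linear optimization* (DLO) problem is a set $S$ of $m\ge2$ *solutions* in $R^n$, each of which is the unique maximizer of some linear function on $S$. For a *parameter* $x\in R^n$, the cost $s\cdot x$ is to be maximized.

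A *neighborhood structure* $N$ assigns to each $s$ a set $N(s)\subseteq S$, independent of $x$. Its *size* is the largest $|N(s)|$. It is *symmetric* if $t\in N(s)$ implies $s\in N(t)$. An *improving path* is a sequence of solutions of strictly increasing cost, each in the neighborhood of its predecessor. The structure is *exact* if, for all $x$, every non-optimal solution has a better neighbor.

**Definition:** A parameter $x$ is *strict* if no two solutions have the same cost. The *rank* $r_x(s)$ is then the number of $u\in S$ with $u\cdot x\le s\cdot x$. Thus the optimum has rank $m$.

All parameters outside finitely many hyperplanes are strict. Ties are discussed in the endnote.

**Definition:** $N$ is *$\varepsilon$-convergent* if, for every strict $x$ and every $s$ with $r_x(s)\le(1-\varepsilon)m$, some improving path leads from $s$ to the optimum.

Throughout, $0<\varepsilon\le1/2$, and $\log$ is to base 2. For $\varepsilon=1/m$ the definition is equivalent to exactness (see lemma 6). For larger $\varepsilon$ it asserts that a successful path exists, and other improving paths may fail.

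In the next section we prepare three tools. In section IV we construct small $\varepsilon$-convergent structures and prove matching lower bounds. Section V concerns the problem of choosing the path.

## III. Samples, Approximate Ranks and Links

**Definition:** A *slab* is a set $\{u\in S\mid \alpha\le u\cdot x\le\beta\}$, for any $x,\alpha,\beta$. A *patch* is the intersection of two slabs.

Solutions of consecutive ranks under a strict parameter form a slab. Half-spaces in $R^n$ have VC-dimension $n+1$. Hence, by the Sauer–Shelah lemma, if $X\subseteq S$, $|X|\le Z$ and $Z\ge n+1$, then

$$\#\{X\cap J\mid J\text{ a slab}\}\le\left(\frac{eZ}{n+1}\right)^{2(n+1)}.\tag{1}$$

**Definition:** A set $P\subseteq S$ is *$w$-fair* if every patch $I$ with $|I|\ge wm$ satisfies

$$\frac{|I|}{2m}\le\frac{|P\cap I|}{|P|}\le\frac{2|I|}{m}.$$

The first two lemmas are special cases of known theorems, which are stated in the appendix.

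**Lemma 1:** There is an absolute constant $K\ge4$ with the following property. Let $0<w,\gamma<1/2$, and let $M\le m$ be an integer with

$$Mw\ge K\big(n\log(1/w)+\log(1/\gamma)\big).$$

Then a uniformly random $M$-element subset of $S$ is $w$-fair with probability at least $1-\gamma$.

**Lemma 2:** For $0<\eta\le1/2$ there is a set $Y$ of at most $\eta^{-6n}$ strict parameters such that, for every strict $x$, some $y\in Y$ satisfies

$$\sum_{u\in S}|r_x(u)-r_y(u)|\le\eta m^2.$$

The third lemma is a variant of the usual random construction of expanders. We require expansion only of sets that fill half of some slab, which saves a logarithmic factor in the degree.

**Definition:** A subset $A$ of $X\subseteq S$ is *$a$-dense* in $X$ if $|A|\ge a$ and there is a slab $J\supseteq A$ with $|X\cap J|\le2|A|$.

**Lemma 3:** Let $X,X'$ be disjoint subsets of $S$ with at most $Z$ elements each, where $Z$ is an integer. Suppose that $n+1\le a\le Z$ and $(n+1)\ln(Z/a)\le a$. Then there is a bipartite graph on $X,X'$, with degrees at most $15Z/a$, which has an edge between every $a$-dense subset of $X$ and every $a$-dense subset of $X'$.

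We call such a graph a *link*.

**Proof:** Since $ez\le e^z$, the right-hand side of (1) is

$$(Z/a)^{2(n+1)}\left(\frac{ea}{n+1}\right)^{2(n+1)}\le e^{2a}e^{2a}.$$

So $X$ has at most $e^{4a}4^q\le e^{6q}$ $a$-dense subsets of any size $q\ge a$. The same is true of $X'$.

Enlarge both sets to size $Z$ with dummy elements. Take the union of $\lceil14Z/a\rceil\le15Z/a$ independent random perfect matchings, and delete the dummies. One matching fails to join two given sets of sizes $q,q'\ge a$ with probability at most $(1-q'/Z)^q\le e^{-qq'/Z}$. All of them fail with probability at most $e^{-14qq'/a}\le e^{-7(q+q')}$. The probability that some pair of dense sets is not joined is therefore at most

$$\Big(\sum_{q\ge1}e^{-q}\Big)^2<1.$$

QED

## IV. $\varepsilon$-Convergent Neighborhood Structures

We first describe the idea. A path in a sparse graph needs many steps to reach an arbitrary target. Since the cost may never fall, most of these steps must gain very little in rank. A few neighbors chosen without knowledge of $x$ are unlikely to offer so small a gain. We therefore let the present solution carry information about $x$. Each step forgets four bits of the address of the start and records one bit of a description of $x$. As the description grows, ranks can be predicted more accurately, and the same number of neighbors suffices for ever smaller gains. When the start is wholly forgotten, the process is reversed to spell out the target.

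**Notation:** Let

$$b=\lceil36n\log(1/\varepsilon)\rceil,\qquad M=\lceil100Kb/\varepsilon\rceil.$$

Until theorem 1 we assume that $m>64M$. Let $L\ge1$ be the least integer with $16^L\cdot64M\ge m$. The *stage* of a *level* $i\ge0$ is the integer $j$ with

$$b(2^j-1)\le i<b(2^{j+1}-1).$$

Whenever $i$ and $j$ occur together, $j$ is the stage of $i$. Put

$$w_i=\frac{\varepsilon}{100}\left(2^{-i}+\frac{4^{-j}}{b}\right),\qquad M_i=4^iM,\qquad a_i=\frac{M_iw_i}{4}.$$

Stage $j$ has $2^jb$ levels, and $i\ge2j$. It follows that

$$\sum_{i\ge0}w_i=\frac{\varepsilon}{25},\qquad 100\le\frac{4^{-j}}{w_i}\le\frac{100b}{\varepsilon}.\tag{2}$$

From $w_i\ge\varepsilon2^{-i}/100$ we obtain

$$M_iw_i\ge2^iKb,\qquad n\log\frac{64}{w_i}\le(i+14)\,n\log\frac1\varepsilon\le\frac{2^ib}{2}.\tag{3}$$

Also $w_{i+1}\ge w_i/4$, so that $a_{i+1}\ge a_i$.

List $S$ in any fixed order. For $0\le i\le L$, cut the list into consecutive *groups* of level $i$, each with $16^i\cdot64M$ solutions except that the last may be shorter. Level $L$ has only one group.

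**Definition:** A *node* of level $i$ is a pair $(G,\sigma)$, where $G$ is a group of level $i$ and $\sigma$ is a string of $i$ bits. A node $(G',\sigma')$ of level $i+1$ is a *parent* of $(G,\sigma)$ if $G\subseteq G'$ and $\sigma'$ extends $\sigma$.

A node has at most 2 parents and at most 16 children.

**Lemma 4:** There are pairwise disjoint sets $P(v)\subseteq S$, one for each node $v$, such that for $v$ of level $i$ the set $P(v)$ has $M_i$ elements and is $w_i$-fair.

**Proof:** Let $n_i$ be the number of nodes of level $i$. The ratio $z=m/(16^i\cdot64M)$ exceeds $1/16$, so there are $\lceil z\rceil\le16z$ groups of that level. Hence $n_i\le m/(4\cdot8^iM)$, and

$$\sum_i2n_iM_i\le\sum_i2^{-i-1}m\le m.$$

We may therefore cut from a random permutation of $S$ a family of disjoint blocks, $2n_i$ of size $M_i$ for each $i\le L$.

By (3) and the inequality $i+3\le2^ib/2$, lemma 1 applies to a block of level $i$ with $w=w_i$ and $\gamma=2^{-i-3}$. By Markov's inequality, the probability that more than $n_i$ of these blocks fail to be $w_i$-fair is at most $2^{-i-2}$. These probabilities sum to less than 1, so some permutation supplies enough fair blocks at every level.

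QED

We call $P(v)$ the *port* of $v$. It need not lie in the group of $v$. Notice that $M_i\le m$, so (3) gives $w_im\ge1$ for $i\le L$.

We next give the strings their meaning. For $j\ge1$ let $Y_j$ be the set provided by lemma 2 for $\eta=\varepsilon16^{-j}/2$. Then

$$\log|Y_j|\le6n(4j+2)\log(1/\varepsilon)\le2^{j-1}b.$$

Fix a map from the strings of length $2^{j-1}b$ onto $Y_j$. Read every string $\sigma$ as a succession of fields of lengths $b,2b,4b,\ldots$. At a node of stage $j\ge1$ exactly $j$ fields are complete. The member of $Y_j$ named by the $j$-th field is the *guide* of the node. In stage 0 the guide is a fixed strict parameter $y_0$.

**Definition:** The *windows* of a node of stage $j$ with guide $y$ are the slabs

$$\{u\mid(l-1)4^{-j}m<r_y(u)\le l\,4^{-j}m\},\qquad l=1,\ldots,4^j.$$

The *position* of the $l$-th window is $l\,4^{-j}$.

By (2) we have $4^{-j}m\ge100w_im\ge100$. So a window $W$ of a node $v$ of level $i$ has between $w_im$ and $2\cdot4^{-j}m$ elements, and fairness gives

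$$|P(v)\cap W|\le4M_i4^{-j}.\tag{4}$$

We now define a symmetric structure $N$ by edges of two kinds.

a) Each solution is joined to all members, other than itself, of the port of the level 0 node whose group contains it.

b) Let $v$ have level $i$ and let $v'$ be a parent of $v$. For each window $W$ of $v$ and each window $W'$ of $v'$ whose positions differ by at most $6\cdot4^{-j}$, we place a link between $P(v)\cap W$ and $P(v')\cap W'$, with $a=a_i$ and $Z=16M_i4^{-j}$.

These links exist. The number $Z$ is an integer, and by (4) it bounds the size of both sides. The ratio $Z/a=64\cdot4^{-j}/w_i$ lies between $1$ and $64/w_i$. Finally, (3) and $K\ge4$ give $a\ge2^ib\ge n+1$ and $(n+1)\ln(Z/a)\le2^ib\le a$.

**Lemma 5:** The size of $N$ is at most $C(n/\varepsilon)\log(1/\varepsilon)$, for an absolute constant $C$.

**Proof:** A solution lies in one group of level 0 and in at most one port. It thus meets at most $65M$ edges of the first kind.

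A member of $P(v)$ lies in just one window of $v$. The node $v$ has at most 18 parents and children. The stages of consecutive levels differ by at most one, so each of these nodes has at most $12\cdot4+1=49$ windows near enough to be linked to that window. By lemma 3 and (2), each link adds at most $15\cdot6400\,b/\varepsilon$ to the degree. The total is at most a constant times $b/\varepsilon$.

QED

We can now state the main result. It allows any sufficiently better solution as the target.

**Theorem 1:** There is an absolute constant $C$ such that every DLO problem in $R^n$ has, for every $0<\varepsilon\le1/2$, a symmetric neighborhood structure of size at most

$$C\,\frac n\varepsilon\log\frac1\varepsilon$$

with the following property. For every strict $x$, and all $s,t\in S$ with $r_x(t)-r_x(s)\ge\varepsilon m$, there is an improving path from $s$ to $t$ of at most $\log m$ steps. In particular the structure is $\varepsilon$-convergent.

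**Proof:** If $m\le64M$, join every two solutions. Otherwise take the structure $N$ above, whose size is bounded in lemma 5. Let $x,s,t$ be given. We choose a sequence of nodes, then a slab and a window for each node, and finally the path.

*The nodes.* For $j\ge1$ choose $y_j\in Y_j$ for $x$ as in lemma 2. For $j\ge0$ let

$$E_j=\{u\mid|r_x(u)-r_{y_j}(u)|>4^{-j}m\}.$$

Then $E_0$ is empty, and lemma 2 gives

$$|E_j|\le\varepsilon4^{-j}m/2,\qquad\sum_j|E_j|\le\varepsilon m/6.\tag{5}$$

Write names of $y_1,y_2,\ldots$ one after another, and let $\sigma_i$ be the first $i$ bits of the result. For $0\le i\le L$, let $v_i$ be the node of level $i$ with string $\sigma_i$ whose group contains $s$. Let $v_{2L-i}$ be the node with the same string whose group contains $t$. The two definitions of $v_L$ agree. Of any two consecutive nodes among $v_0,\ldots,v_{2L}$, one is a parent of the other. Those of stage $j$ have guide $y_j$. In statements about $v_k$ below, $i$ and $j$ denote its level and stage.

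*The slabs.* Scan the solutions better than $s$ in order of increasing cost, dividing them into successive slabs $J_0,\ldots,J_{2L}$. Close $J_k$ as soon as it contains $\lceil4w_im\rceil$ solutions outside $E_j$. This quota is at most $5w_im$.

Every solution scanned either counts toward a quota or lies in one of the sets $E_j$. Each level occurs at most twice. By (2) and (5), the number of solutions scanned therefore never exceeds

$$2\cdot5\cdot\frac{\varepsilon m}{25}+\frac{\varepsilon m}{6}<\varepsilon m.$$

Hence all the slabs are completed before $t$ is reached. By (2) and (5) again,

$$|J_k|\le5w_im+|E_j|\le4^{-j}m.\tag{6}$$

*The windows.* By (6), the ranks under $y_j$ of the members of $J_k\setminus E_j$ lie in an interval of length $3\cdot4^{-j}m$. These members thus lie in at most four windows of $v_k$. Some window $W_k$ contains at least $w_im$ of them. If $u_k$ is one of those it contains, the position of $W_k$ is within $2\cdot4^{-j}$ of $r_x(u_k)/m$.

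The slabs are successive, so $|r_x(u_k)-r_x(u_{k+1})|\le|J_k|+|J_{k+1}|$. It follows that the positions of $W_k$ and $W_{k+1}$ differ by at most $6\cdot4^{-j^*}$, where $j^*$ is the smaller of the two stages. Therefore $N$ contains a link between $P(v_k)\cap W_k$ and $P(v_{k+1})\cap W_{k+1}$.

*The path.* Let $R_k=P(v_k)\cap W_k\cap J_k$. The patch $W_k\cap J_k$ has at least $w_im$ elements, so by fairness $|R_k|\ge M_iw_i/2=2a_i$. Thus any subset of $R_k$ with at least half its elements is $a_i$-dense in $P(v_k)\cap W_k$. For $i\ge1$ it is also $a_{i-1}$-dense.

We claim that more than half of $R_k$ can be reached from $s$ by improving paths of $k+1$ steps. For $k=0$, all of $R_0$ is reached by edges of the first kind. Suppose the claim holds for $k$. Let $A$ be the part of $R_k$ so reached, and let $B$ be the part of $R_{k+1}$ not reached in $k+2$ steps. Every member of $J_{k+1}$ is better than every member of $J_k$, so no edge joins $A$ to $B$. Since $A$ is dense, the link forces $B$ to be less than half of $R_{k+1}$. This proves the claim.

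In particular some member of $R_{2L}$ is reached. It is worse than $t$, and is joined to $t$ by an edge of the first kind. The resulting path has $2L+2$ steps. Since $m>16^{L-1}\cdot64M\ge2^{4L+2}$, this is at most $\log m$.

QED

A suitable start is easy to find.

**Corollary:** Every DLO problem in $R^n$ has a symmetric structure of size at most $2Cn$ with the following property. For every strict $x$ and every $s_0\in S$, an improving path of at most $\log m$ steps leads to the optimum from the *worst* member of $N(s_0)\cup\{s_0\}$.

**Proof:** Take $\varepsilon=1/2$. The set $N(s_0)\cup\{s_0\}$ either equals $S$ or contains a $w_0$-fair port, where $w_0\le1/100$. In either case it meets the slab of the $\lfloor m/2\rfloor$ worst solutions.

QED

We turn to lower bounds. The next lemma extends the argument from the second best solution in [14].

**Lemma 6:** Let $N$ be $\varepsilon$-convergent and let $x$ be any parameter. If at least $\varepsilon m$ solutions are strictly better than $s$, then $N(s)$ contains one of them.

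**Proof:** Add to $x$ a small positive multiple of a parameter for which $s$ is uniquely optimal. The solutions that were strictly better than $s$ remain so, and all others except $s$ become strictly worse. A further small perturbation makes the parameter strict. Now $s$ has rank at most $(1-\varepsilon)m$, and the first step of an improving path gives the required neighbor.

QED

**Definition:** A DLO problem is *homogeneous* if a group of affine transformations permutes $S$ transitively.

**Theorem 2:**

a) There are absolute constants $c,\varepsilon_0>0$ such that, for all $n\ge6$ and $\varepsilon\le\varepsilon_0$, some DLO problem in $R^n$ has no $\varepsilon$-convergent structure of size less than $c(n/\varepsilon)\log(1/\varepsilon)$.

b) If $S$ is homogeneous and has affine dimension $D$, then every $\varepsilon$-convergent structure satisfies $|N(s)|+1>(1-2\varepsilon)(D+1)$ for every $s$.

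**Proof:** a) Kupavskii, Mustafa and Pach [8] prove the following, with absolute constants $c',\delta_0>0$. For $d\ge4$ and $\delta\le\delta_0$ there is a finite $X\subset R^d$ such that any subset of $X$ meeting every half-space that contains at least $\delta|X|$ points of $X$ has at least $c'(d/\delta)\log(1/\delta)$ elements. Take $d=n-2$ and $\delta=2\varepsilon$, and let

$$S=\{0\}\cup\{(p,|p|^2,1)\mid p\in X\}.$$

The origin is uniquely optimal for $(0,0,-1)$, and $(p,|p|^2,1)$ is uniquely optimal for $(2p,-1,1)$. So $S$ is a DLO problem. For the parameter $(y,0,-\beta)$, the solutions better than the origin are those with $p\cdot y>\beta$. Since $\delta|X|\ge\varepsilon m$, lemma 6 shows that $N(0)$ corresponds to a subset of $X$ of the kind described.

b) Let $A$ be the affine hull of $N(s)\cup\{s\}$. Apply a uniformly random permutation from the group to $D+1$ affinely independent solutions. At most $|N(s)|+1$ of the images lie in $A$, and each image is uniform on $S$. Hence

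$$(D+1)\,|A\cap S|/m\le|N(s)|+1.$$

Choose $x$ so that the cost is constant on $A$ and differs from that constant at every solution outside $A$. No neighbor improves on $s$ for $x$ or for $-x$. By lemma 6, applied to both, fewer than $2\varepsilon m$ solutions lie outside $A$.

QED

We give two examples. The traveling salesman problem on $\nu$ cities is homogeneous under relabeling of cities. It has $n=\nu(\nu-1)/2$ and $D=\nu(\nu-3)/2$ [4].

The *quadratic 0-1 problem* is to maximize a quadratic polynomial in $z\in\{0,1\}^\nu$. Its solutions are the vectors $(z_iz_j)_{i\le j}$, so $n=D=\nu(\nu+1)/2$. It is homogeneous under complementation of variables. Every two of its solutions are adjacent on the convex hull [10], so exactness requires size $2^\nu-1$.

For both problems and each fixed $\varepsilon<1/2$, theorems 1 and 2 show that the least size of an $\varepsilon$-convergent structure is $\Theta(\nu^2)$.

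## V. The Choice of Improvement

Theorem 1 does not provide an efficient description of its neighborhoods. At the price of a polynomial increase in size, now depending on $\log m$, there is a simple construction based on the de Bruijn graph. Number the solutions in any way by the residues modulo $m$, and identify them with their numbers. Put

$$\ell=\lceil\log m\rceil,\qquad k=\lceil20n\ell^2/\varepsilon\rceil.$$

We assume $\varepsilon m\ge\ell$, since otherwise $m<k$ and one may join every two solutions.

**Theorem 3:** Let $T$ consist of $0$ and $k$ independent uniform residues, and let

$$N(u)=\{2(u-\rho)+\beta+\rho'\mid\rho,\rho'\in T,\ \beta\in\{0,1\}\}.$$

This structure has size at most $2(k+1)^2$. With probability at least $1-1/m$, the following holds for every strict $x$ and all $s,t$ with $r_x(t)-r_x(s)\ge\varepsilon m$. There is an improving path of $\ell$ steps from $s$ to $t$, and given $s$ and $t$ it can be found with $O(k\ell)$ operations modulo $m$ and comparisons of cost.

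**Proof:** Let $q=\lfloor\varepsilon m/\ell\rfloor\ge\varepsilon m/(2\ell)$. By the Sauer–Shelah lemma there are at most $(m+1)^{2(n+1)}\le m^{8n}$ slabs. A given translate $z+T$ misses a given slab of at least $q$ solutions with probability at most $e^{-kq/m}\le m^{-10n}$. So with probability at least $1-1/m$, every translate meets every such slab. Assume that this is so.

Let $\beta_1\ldots\beta_\ell$ be the binary expansion of the residue $t-2^\ell s$. Put $z_0=s$ and $z_i=2z_{i-1}+\beta_i$, so that $z_\ell=t$. Let $u_0=s$ and $u_\ell=t$. For $0<i<\ell$, let $u_i$ be the member of $z_i+T$ that gives the *smallest* improvement on $u_{i-1}$.

The $q$ solutions just above $u_{i-1}$ form a slab. By induction, therefore, $u_i$ exists and

$$r_x(u_i)\le r_x(s)+iq<r_x(t)\qquad(i<\ell).$$

Finally $u_i\in z_i+T$ for all $i\le\ell$, which implies $u_i\in N(u_{i-1})$.

QED

Tours and 0-1 vectors can be numbered in polynomial time. For these problems and fixed $\varepsilon$, the neighborhoods of theorem 3 can thus be listed in polynomial time. Finding a successful path in them is no harder than finding the optimum, apart from polynomial additional work.

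We next show that the customary rules do not find such paths, however the neighborhoods are designed.

**Definition:** A *comparison search* learns about $x$ only by comparing the costs of two members of $N(s)\cup\{s\}$, where $s$ is its present solution. Its start, comparisons, moves and final answer may depend on random choices and on all earlier outcomes. A *first-improvement search* is one that compares only $s$ with its neighbors, moves exactly when it finds a better one, and returns the solution at which it stops.

Moving to the best neighbor is a comparison search. Moving to a random better neighbor is a first-improvement search with a random order of inspection.

**Theorem 4:** Let $N$ be any structure of size at most $d$, $d\ge1$, for the quadratic 0-1 problem in $\nu$ variables.

a) For every first-improvement search there is a strict parameter on which it returns the optimum with probability at most $24\sqrt\nu\,d/2^\nu$.

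b) For every comparison search there is a strict parameter on which it returns the optimum with probability at most $48\sqrt\nu\,d/2^{\nu/2}$.

**Proof:** Identify solutions with vectors $z\in\{0,1\}^\nu$, so that $m=2^\nu$. We separate neighbors by a random linear equation, in the spirit of Valiant and Vazirani [15]. Choose $h$ uniformly from $\{1,\ldots,B\}^\nu$, and divide the solutions into *classes* by the value of $h\cdot z$. We make three observations.

1: Two given solutions lie in the same class with probability at most $1/B$.

2: For every $h$, and every set $H$ of at least $m/2$ solutions, some class contains at least $m/(12B\sqrt\nu)$ members of $H$. Indeed, for uniform $z$ the variance of $h\cdot z$ is at most $B^2\nu/4$. By Chebyshev's inequality, three quarters of the solutions lie in at most $2B\sqrt\nu+1\le3B\sqrt\nu$ classes. These classes contain at least $m/4$ members of $H$.

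3: For every class $F$ there are strict parameters $x_t$, $t\in F$, with the following properties. The optimum for $x_t$ is $t$. All members of $F$ are better than all other solutions. A comparison involving a solution outside $F$ has the same outcome for every $t$.

To prove the third observation, write $F=\{z\mid\psi(z)=0\}$ with $\psi(z)=h\cdot z-\beta$, and let $g(z)=1+\sum2^iz_i$. Since $g$ is positive and one-to-one, the pair $(\psi^2,\psi g)$ takes distinct values at distinct solutions outside $F$. So for small $\theta>0$ the quadratic $\phi=-\psi^2+\theta\psi g$ vanishes on $F$ and has distinct negative values elsewhere. For sufficiently small $\theta'>0$, the quadratics $\phi(z)-\theta'\sum2^i(z_i-t_i)^2$, less their constant terms, give the $x_t$.

*Case a:* Take $B=2d$. Let $H$ be the set of solutions that lie in the neighborhood of no other member of their class. By the first observation, the expected number of solutions outside $H$ is at most $md/B=m/2$. Hence for some $h$ there is a class $F$ with

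$$|F\cap H|\ge m/(24d\sqrt\nu).$$

Fix the random choices of the search, and run it on $x_t$. Until it stands in $F$, each of its comparisons involves a solution outside $F$. So the first member of $F$ that it visits, if any, does not depend on $t$. Afterwards it remains in $F$. It can therefore return an optimum $t\in F\cap H$ only if $t$ is that first member. Averaging over the random choices, we find that the probabilities of success on the $x_t$, $t\in F\cap H$, sum to at most 1. This proves a).

*Case b:* Take $B=\lceil3d\sqrt m\,\rceil\le4d\sqrt m$. We may assume $B\le m$, since otherwise the stated bound exceeds 1. At most $md^2$ pairs of distinct solutions lie together in some set $N(s)\cup\{s\}$. Call a class *spoiled* if it contains such a pair.

Let $U$ be the number of spoiled classes, and let $Q$ be the sum of the squares of the sizes of all classes. By the first observation,

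$$\mathrm E\,U\le md^2/B,\qquad\mathrm E\,Q\le m+m^2/B\le2m^2/B.$$

By the Cauchy–Schwarz inequality the spoiled classes contain at most $\sqrt{UQ}$ solutions, and

$$\mathrm E\sqrt{UQ}\le\sqrt{\mathrm E\,U\cdot\mathrm E\,Q}\le\frac{\sqrt2\,m^{3/2}d}{B}<\frac m2.$$

By the second observation, for some $h$ there is an unspoiled class $F$ with $|F|\ge\sqrt m/(48d\sqrt\nu)$. The search never compares two distinct members of $F$. Its answer therefore has the same distribution for all $x_t$, $t\in F$, and again the probabilities of success sum to at most 1.

QED

## VI. Discussion

The exponential size of exact neighborhoods is due to the starts that are already very good. Once any fixed fraction of the best starts is given up, a number of neighbors proportional to the dimension preserves a path to the optimum for every strict parameter. A lower bound based only on the number of neighbors therefore cannot rule out an efficient search that chooses its start and its improvements.

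Savage, Weiner and Krone [14] close by suggesting that searching a small fraction $f$ of the exact neighborhood may succeed with probability much greater than $f$. For the quadratic 0-1 problem, where $f=d/(2^\nu-1)$, our results describe the worst case over strict parameters. With well chosen improvements, an exponentially small $f$ gives success from 99 percent of the starts. With first improvements, the probability can be held to $24\sqrt\nu\,f$ whatever the neighborhoods. The latter statement does not concern typical parameters.

Theorem 1 is not an efficient optimization algorithm, since its paths are chosen with knowledge of the target. For fixed $\varepsilon$, we do not know whether $O(\nu^2)$ neighbors still suffice for the traveling salesman problem if they must be listed in polynomial time.

## Appendix

**Proof of lemma 1:** We use the theorem of Li, Long and Srinivasan [9], in the form for random subsets proved in [2]. There is an absolute constant $c$ with the following property. Let a family of subsets of an $m$-element set have VC-dimension at most $d$, and let $0<\delta,w,\gamma<1/2$. If

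$$M\ge\frac{c}{w\delta^2}\left(d\ln\frac1w+\ln\frac1\gamma\right),$$

then with probability at least $1-\gamma$ a uniformly random $M$-element subset $P$ satisfies

$$\left|\frac{|P\cap I|}{M}-\frac{|I|}{m}\right|\le\delta\max\left\{\frac{|I|}{m},\,w\right\}$$

for every $I$ in the family.

By (1), patches cut at most $(25e)^{4(n+1)}<2^{25(n+1)}$ subsets from any $25(n+1)$ solutions. Their VC-dimension is therefore at most $50n$. Now take $\delta=1/3$.

QED

**Proof of lemma 2:** Haussler's packing theorem [5] states the following. If a family of subsets of a finite set $U$ has VC-dimension at most $n$, and every two members differ in more than $\eta|U|$ elements, then the family has at most $e(n+1)(2e/\eta)^n$ members. For $\eta\le1/2$ this number is at most $(32/\eta)^n\le\eta^{-6n}$.

Take $U=S\times S$, and for strict $x$ let $D_x=\{(u,v)\mid(u-v)\cdot x\le0\}$. These sets are defined by half-spaces through the origin of $R^n$, so their VC-dimension is at most $n$. Let $Y$ be a maximal set of strict parameters whose sets $D_y$ differ pairwise in more than $\eta m^2$ elements. Then $|Y|\le\eta^{-6n}$, and every strict $x$ has some $y\in Y$ with $|D_x\triangle D_y|\le\eta m^2$. Since $r_x(v)$ is the number of $u$ with $(u,v)\in D_x$, we have

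$$\sum_v|r_x(v)-r_y(v)|\le|D_x\triangle D_y|\le\eta m^2.$$

QED

## Endnote

Any parameter can be perturbed to a strict one without reversing a strict inequality between costs. Theorem 1 therefore gives, for *every* parameter, paths of non-decreasing cost to an optimum from all but at most $\lceil\varepsilon m\rceil$ starts.

Strict improvement cannot be required in the presence of ties. Let $p$ range over the $m/3$ vertices of a convex polygon, and let $S\subset R^8$ consist of the three copies $(p,0,0,0,0)$, $(0,p,0,1,0)$ and $(0,0,p,0,1)$. For each $t$ in the third copy, some parameter gives cost 0 to the first copy, 1 to the second, 2 to $t$, and negative cost to the rest. A solution $s$ in the first copy is then surpassed by more than $m/3$ others, yet an improving path from $s$ has at most two steps. A structure of size $d$ in which $s$ reaches each such $t$ must have $d+d^2\ge m/3$.

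## References

1. K. Buchin, S. Har-Peled, and D. Oláh, A Spanner for the Day After, Proceedings of the 35th Symposium on Computational Geometry, 2019; arXiv:1811.06898.

2. M. Csikós and N. H. Mustafa, Optimal Approximations Made Easy, Information Processing Letters 176, 2022; arXiv:2008.08970.

3. H. Diwan, J. Gou, C. Musco, C. Musco, and T. Suel, Navigable Graphs for High-Dimensional Nearest Neighbor Search: Constructions and Limits, arXiv:2405.18680, 2024.

4. M. Grötschel and M. Padberg, On the Symmetric Travelling Salesman Problem I: Inequalities, Mathematical Programming 16:265-280, 1979.

5. D. Haussler, Sphere Packing Numbers for Subsets of the Boolean n-Cube with Bounded Vapnik-Chervonenkis Dimension, J. Combinatorial Theory A 69:217-232, 1995.

6. D. Haussler and E. Welzl, ε-Nets and Simplex Range Queries, Discrete and Computational Geometry 2:127-151, 1987.

7. J. Komlós, J. Pach, and G. Woeginger, Almost Tight Bounds for ε-Nets, Discrete and Computational Geometry 7:163-173, 1992.

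8. A. Kupavskii, N. H. Mustafa, and J. Pach, New Lower Bounds for ε-Nets, Proceedings of the 32nd Symposium on Computational Geometry, 54:1-54:16, 2016.

9. Y. Li, P. M. Long, and A. Srinivasan, Improved Bounds on the Sample Complexity of Learning, J. Computer and System Sciences 62:516-527, 2001.

10. M. Padberg, The Boolean Quadric Polytope: Some Characteristics, Facets and Relatives, Mathematical Programming 45:139-172, 1989.

11. C. H. Papadimitriou and K. Steiglitz, On the Complexity of Local Search for the Traveling Salesman Problem, SIAM J. Computing 6 (1):76-83, 1977.

12. C. H. Papadimitriou and K. Steiglitz, Some Examples of Difficult Traveling Salesman Problems, Operations Research 26 (3):434-443, 1978.

13. S. L. Savage, Some Theoretical Implications of Local Optimization, Mathematical Programming 10:354-366, 1976.

14. S. L. Savage, P. Weiner, and M. J. Krone, Convergent Local Search, Research Report #14, Yale University, March 1973.

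15. L. G. Valiant and V. V. Vazirani, NP Is as Easy as Detecting Unique Solutions, Theoretical Computer Science 47:85-93, 1986.

16. P. Weiner, S. L. Savage, and A. Bagchi, Neighborhood Search Algorithms for Finding Optimal Traveling Salesman Tours Must Be Inefficient, Proceedings of the Fifth Annual ACM Symposium on Theory of Computing, 1973.
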